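# On the Achievability of Interference Channel Coding without Rate Splitting: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of a theorem of Muramatsu on two-user memoryless interference channels with finite alphabets. The theorem states that the Han-Kobayashi and Jiang-Xin-Garg inner regions are achievable without rate splitting, by codes built from sparse matrices and constrained-random-number generators. The region of these codes is identified with the Jiang-Xin-Garg region by matching six inequalities per decoder. The error probability is bounded by one first-moment estimate and the inequality of arithmetic and geometric means.

**Index Terms.** Interference channel, rate splitting, constrained-random-number generator, hash property.

## I. Introduction

The study of the interference channel goes back to Ahlswede [1]. Building on the rate splitting of Carleial [3], Han and Kobayashi [6] obtained the standard inner region, and Chong, Motani, Garg, and El Gamal [4] put it in compact form. Jiang, Xin, and Garg [7] extended it to the case of a common message. For the case without a common message, Kolte, Özgür, and Permuter [8] reached the Han-Kobayashi region with no explicit rate splitting, using random multicodebooks and non-unique decoding.

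Muramatsu [10] proved that both regions are achievable without rate splitting by codes made of sparse matrices and constrained-random-number generators [9]. The construction was later extended to other message structures [11]. The proof in [10] has two parts. The first is a coding theorem, which rests on a collision-resistance lemma, a balanced-coloring lemma, and a comparison of stochastic and optimal decisions. The second, which occupies most of that paper, identifies the resulting region. Five variables are removed by the Fourier-Motzkin method, and the 37 surviving families of inequalities are verified case by case.

The present paper replaces both parts.

- The region is identified through a table of six inequalities per decoder, which serves for both inclusions. Only two variables have to be eliminated, and an explicit formula does this. See Section VII.
- The coding theorem is proved in its original generality, for general channels and all ensembles with the hash property, without the three tools above. One first-moment estimate handles encoders and decoders alike. See Section VI.
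- The passage from strict to non-strict rate conditions is justified even when the strict conditions have no solution, a case not discussed in [10]. See Section VI-B.

Several ideas are borrowed. The code, the nesting of auxiliary variables, and their padding with independent randomness are from [10]. Replacing an auxiliary variable by a constant is a device of [4] and [10], and it is related to the comparisons of unique and non-unique decoding in [2], [14]. Bounding the success probability of stochastic coders through the convexity of $1/(x_1\cdots x_\ell)$ is due to Yassaee, Aref, and Gohari [15] (see also [16]); here it is adapted to the hash property. The sparse ensemble in the Appendix is a variant of that of Muramatsu and Miyake [12], [13].

## II. Definitions and Notations

For an index set $\mathcal A$, write $z_{\mathcal A}\equiv\{z_s\}_{s\in\mathcal A}$ and $r(\mathcal A)\equiv\sum_{s\in\mathcal A}r_s$. For $i\in\{1,2\}$, put $i'\equiv3-i$. The indicator of an event is denoted by $\chi(\cdot)$, and the closed convex hull of a union by $\overline\bigcup$. Entropies are in bits.

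A channel has finite sets $\mathcal I$ of encoders and $\mathcal J$ of decoders, where $0\notin\mathcal I$. The messages $M_s\in\mathcal M_s$ are independent and uniform. Their finite index set $\mathcal S$ is partitioned into sets $\mathcal S_k$, $k\in\mathcal K\equiv\{0\}\cup\mathcal I$. Encoder $i$ knows the messages in $\mathcal S_0\cup\mathcal S_i$, and Decoder $j$ must recover those in $\mathcal D_j\subset\mathcal S$. To treat all $k$ together, put $\mathcal P_0\equiv\emptyset$ and $\mathcal P_i\equiv\mathcal S_0$ for $i\in\mathcal I$.

A vector $R_{\mathcal S}$ is *achievable* if some sequence of possibly stochastic codes of length $n$ has vanishing average error probability and $\liminf_n n^{-1}\log_2|\mathcal M_s|\ge R_s$ for all $s$. By a diagonal argument, the achievable vectors form a closed set.

Channels are stationary and memoryless and all alphabets are finite, except in Sections VI-A and VI-C. There we use the spectral entropy rates [5] of a sequence of pairs $(U_n,V_n)$. With $\eta_n\equiv-n^{-1}\log_2\mu_{U_n|V_n}(U_n|V_n)$, they are

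$$
\underline H(\boldsymbol U|\boldsymbol V)\equiv\sup\{\theta:\Pr(\eta_n<\theta)\to0\},\qquad
\overline H(\boldsymbol U|\boldsymbol V)\equiv\inf\{\theta:\Pr(\eta_n>\theta)\to0\}.
$$

## III. Han-Kobayashi-Chong-Motani-Garg Region

Fix an interference channel $\mu_{Y_1Y_2|X_1X_2}$. For a distribution

$$
p=p_{U_0}\,p_{U_1X_1|U_0}\,p_{U_2X_2|U_0}\tag{1}
$$

and $i\in\{1,2\}$, put

$$
\begin{aligned}
a_i&\equiv I(X_i;Y_i|U_0,U_1,U_2),&
b_i&\equiv I(X_i;Y_i|U_0,U_{i'}),\\
c_i&\equiv I(X_i,U_{i'};Y_i|U_0,U_i),&
d_i&\equiv I(X_i,U_{i'};Y_i|U_0),\\
e_i&\equiv I(U_0,X_i,U_{i'};Y_i).
\end{aligned}\tag{2}
$$

The chain rule gives $a_i\le c_i$ and $b_i\le d_i\le e_i$.

The set $\mathcal R_{\rm CMG}(p)$ consists of the pairs $(R_1,R_2)\ge0$ such that, for both $i$,

$$
\begin{aligned}
R_i&\le b_i,& R_1+R_2&\le c_1+c_2,\\
R_1+R_2&\le d_i+a_{i'},& 2R_i+R_{i'}&\le d_i+a_i+c_{i'}.
\end{aligned}\tag{3}
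$$

The region $\mathcal R_{\rm HKCMG}\equiv\overline\bigcup_p\mathcal R_{\rm CMG}(p)$ is the Han-Kobayashi region [4, Theorem 2]. We take this form as its definition.

## IV. Jiang-Xin-Garg Region

Suppose now that both encoders also know a message of rate $R_0$, which both decoders must recover. The set $\mathcal R_{\rm JXG}(p)$ consists of the triples $(R_0,R_1,R_2)\ge0$ that satisfy (3) and, for both $i$,

$$
\begin{aligned}
R_0+R_i&\le e_i,\\
R_0+R_1+R_2&\le e_i+a_{i'},\\
R_0+2R_i+R_{i'}&\le e_i+a_i+c_{i'}.
\end{aligned}\tag{4}
$$

The region of [7] is $\mathcal R_{\rm JXG}\equiv\overline\bigcup_p\mathcal R_{\rm JXG}(p)$. When $R_0=0$, (4) follows from (3) because $b_i\le d_i\le e_i$. Thus $\mathcal R_{\rm CMG}(p)$ is the section of $\mathcal R_{\rm JXG}(p)$ at $R_0=0$.

## V. Inner Region of Codes Using Constrained-Random-Number Generators

We first recall the region of [10] for arbitrary index sets. For a distribution

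$$
\mu=\mu_{Z_{\mathcal S_0}}\prod_{i\in\mathcal I}\mu_{Z_{\mathcal S_i}X_i|Z_{\mathcal S_0}},\tag{5}
$$

the set $\mathcal R_{\rm CRNG}(\mu)$ consists of the vectors $R_{\mathcal S}\ge0$ for which some $r_{\mathcal S}\ge0$ satisfies

$$
R(\mathcal A)+r(\mathcal A)\le H(Z_{\mathcal A}|Z_{\mathcal P_k})
\qquad(k\in\mathcal K,\ \emptyset\ne\mathcal A\subset\mathcal S_k),\tag{6}
$$

$$
r(\mathcal A)\ge H(Z_{\mathcal A}|Y_j,Z_{\mathcal D_j\setminus\mathcal A})
\qquad(j\in\mathcal J,\ \emptyset\ne\mathcal A\subset\mathcal D_j).\tag{7}
$$

Put $\mathcal R_{\rm CRNG}\equiv\overline\bigcup_\mu\mathcal R_{\rm CRNG}(\mu)$. The following theorem, proved in Section VI, contains Theorems 1 and 5 of [10].

**Theorem 1.** *For a memoryless channel with finite alphabets and any index sets as in Section II, every point of $\mathcal R_{\rm CRNG}$ is achievable. It is a limit of rate vectors, each achieved by constrained-random-number generators whose constraints are matrices with $O(\log n)$ nonzero entries per column.*

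For the interference channel, take $\mathcal I=\mathcal J=\{1,2\}$ and

$$
\mathcal S_0=\{00\},\qquad\mathcal S_i=\{i0,ii\},\qquad\mathcal D_i=\{00,10,20,ii\}.\tag{8}
$$

Rate splitting would divide the message of Encoder $i$ between the indices $i0$ and $ii$. Coding without it means setting $R_{10}=R_{20}=0$. With the rates ordered as $(R_{00},R_{10},R_{11},R_{20},R_{22})$, put

$$
\begin{aligned}
\mathcal R^0_{\rm CRNG}(\mu)&\equiv\{(R_0,R_1,R_2):(R_0,0,R_1,0,R_2)\in\mathcal R_{\rm CRNG}(\mu)\},\\
\mathcal R^{00}_{\rm CRNG}(\mu)&\equiv\{(R_1,R_2):(0,R_1,R_2)\in\mathcal R^0_{\rm CRNG}(\mu)\}.
\end{aligned}
$$

Applying $\overline\bigcup_\mu$ defines $\mathcal R^0_{\rm CRNG}$ and $\mathcal R^{00}_{\rm CRNG}$. The next theorem, proved in Section VII, contains Theorem 3 of [10].

**Theorem 2.** *For a two-user memoryless interference channel with finite alphabets and the index sets (8),*

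$$
\bigcup_p\mathcal R_{\rm JXG}(p)=\bigcup_\mu\mathcal R^0_{\rm CRNG}(\mu),
$$

*and hence $\mathcal R_{\rm JXG}=\mathcal R^0_{\rm CRNG}$. This union contains $(R_{00},R_{10}+R_{11},R_{20}+R_{22})$ whenever $R_{\mathcal S}\in\mathcal R_{\rm CRNG}(\mu)$ for some $\mu$.*

Taking the section of both unions at $R_0=0$ and using Theorem 1, we obtain the main conclusion of [10].

**Corollary 3.** *For such a channel, $\mathcal R_{\rm HKCMG}=\mathcal R^{00}_{\rm CRNG}$. Both $\mathcal R_{\rm HKCMG}$ and $\mathcal R_{\rm JXG}$ are achievable as in Theorem 1 without rate splitting.*

## VI. Proof of Theorem 1

Let $F$ be a random function from a finite set to a finite set $\mathcal C$. Given $\alpha\ge1$, call $\tilde{\boldsymbol z}\ne\boldsymbol z$ *exceptional for* $(F,\boldsymbol z)$ if $\Pr(F(\tilde{\boldsymbol z})=F(\boldsymbol z))>\alpha/|\mathcal C|$. A sequence of random functions, indexed by $n$, has the *hash property* [9], [13] if there are $\alpha\to1$ and $\beta\to0$ such that

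$$
\sum_{\tilde{\boldsymbol z}\text{ exceptional for }(F,\boldsymbol z)}
\Pr\bigl(F(\tilde{\boldsymbol z})=F(\boldsymbol z)\bigr)\le\beta
\qquad\text{for every }\boldsymbol z.\tag{9}
$$

Random binning has this property, as does the function onto a one-point set. The Appendix verifies it for sparse matrices of any positive rate.

### A. Construction of Channel Code

Here the channel is any sequence $\mu_{Y^n_{\mathcal J}|X^n_{\mathcal I}}$, with arbitrary alphabets. For each $n$, fix a distribution of $(Z^n_{\mathcal S},X^n_{\mathcal I})$ of the form (5), where $Z^n_s$ ranges over a finite set $\mathcal Z^n_s$. We write $\mu$ for the joint law with the channel outputs and for its marginals and conditionals.

A code is specified by functions $f_s:\mathcal Z^n_s\to\mathcal C_s$ and $g_s:\mathcal Z^n_s\to\mathcal M_s$ and elements $\boldsymbol c_s\in\mathcal C_s$. The messages $\boldsymbol m_{\mathcal S}$ are sent as follows.

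1. For each $k\in\mathcal K$, starting with $k=0$, draw $\boldsymbol z_{\mathcal S_k}$ from $\mu(\cdot|\boldsymbol z_{\mathcal P_k})$ conditioned on $f_s(\boldsymbol z_s)=\boldsymbol c_s$ and $g_s(\boldsymbol z_s)=\boldsymbol m_s$ for all $s\in\mathcal S_k$.
2. Encoder $i$ draws its input from $\mu(\cdot|\boldsymbol z_{\mathcal S_0},\boldsymbol z_{\mathcal S_i})$.
3. Decoder $j$ draws $\hat{\boldsymbol z}_{\mathcal D_j}$ from $\mu(\cdot|\boldsymbol y_j)$ conditioned on $f_s(\hat{\boldsymbol z}_s)=\boldsymbol c_s$ for all $s\in\mathcal D_j$. It outputs the values $g_s(\hat{\boldsymbol z}_s)$.

The draws in steps 1 and 3 are the constrained-random-number generators. Conditioning on a null event counts as an error.

All encoders use the same $\boldsymbol z_{\mathcal S_0}$, but they need no shared randomness. Indeed, one such vector can be drawn in advance for each $\boldsymbol m_{\mathcal S_0}$. The error probability is an average over these tables, so some fixed table is at least as good.

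The following is Theorem 7 of [10]. We prove it in Section VI-C.

**Theorem 4.** *Let $F_s:\mathcal Z_s^n\to\mathcal C_s$ and $G_s:\mathcal Z_s^n\to\mathcal M_s$, $s\in\mathcal S$, be mutually independent and have the hash property. Let $n^{-1}\log_2|\mathcal C_s|\to r_s$ and $n^{-1}\log_2|\mathcal M_s|\to R_s$. Suppose that*

$$
R(\mathcal A)+r(\mathcal A)<\underline H(\boldsymbol Z_{\mathcal A}|\boldsymbol Z_{\mathcal P_k})
\qquad(k\in\mathcal K,\ \emptyset\ne\mathcal A\subset\mathcal S_k),\tag{10}
$$

$$
r(\mathcal A)>\overline H(\boldsymbol Z_{\mathcal A}|\boldsymbol Y_j,\boldsymbol Z_{\mathcal D_j\setminus\mathcal A})
\qquad(j\in\mathcal J,\ \emptyset\ne\mathcal A\subset\mathcal D_j).\tag{11}
$$

*Then the error probability, averaged over $F_{\mathcal S}$, $G_{\mathcal S}$, and an independent uniform $\boldsymbol c_{\mathcal S}$, tends to zero. In particular, it does so for some sequence of fixed choices.*

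### B. Proof of Theorem 1

Let $(R_{\mathcal S},r_{\mathcal S})$ satisfy (6) and (7). We must make these inequalities strict. Perturbing the rates is not always enough: for the sets (8), if $Y_2$ does not depend on $X_1$, the two strict inequalities for $\mathcal A=\{10\}$ and $j=2$ contradict each other.

Say that Decoder $j$ *hears* $s\in\mathcal S_0$ if two input vectors give different laws of $Y_j$. Say that it hears $s\in\mathcal S_i$, $i\in\mathcal I$, if this happens for two input vectors that differ only in coordinate $i$.

First, we delete from $\mathcal D_j$ the indices that Decoder $j$ does not hear. We delete one set $\mathcal B=\mathcal D_j\cap\mathcal S_k$ at a time, leaving $k=0$ until last. Then $Z_{\mathcal B}$ is independent of $(Y_j,Z_{\mathcal D_j\setminus\mathcal B})$ given $Z_{\mathcal P_k}$. For $k\ne0$ this follows from (5). For $k=0$ the decoder hears nothing, and the earlier deletions have left $\mathcal D_j=\mathcal B$. Therefore

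$$
R(\mathcal B)+r(\mathcal B)\le H(Z_{\mathcal B}|Z_{\mathcal P_k})
\le H(Z_{\mathcal B}|Y_j,Z_{\mathcal D_j\setminus\mathcal B})\le r(\mathcal B).
$$

So $R(\mathcal B)=0$, and (7) is an equality for $\mathcal B$. Subtracting this equality from (7) for $\mathcal A\cup\mathcal B$ gives, by the chain rule, (7) with $\mathcal D_j\setminus\mathcal B$ in place of $\mathcal D_j$. Messages of rate zero will have one-point alphabets and need no decoding. We may thus assume that Decoder $j$ hears every $s\in\mathcal D_j$.

Next, we form a pilot block with one channel use for each pair $(j,s)\in\mathcal J\times\mathcal S$. In use $(j,s)$, an independent fair bit selects one of two input vectors. If $s\in\mathcal D_j$, these vectors witness that $j$ hears $s$; otherwise they are equal. The $|\mathcal J|$ bits with index $s$ serve as $Z_s$, so the block has the form (5). These variables are independent, each with entropy $|\mathcal J|$. For some $\delta\in(0,1)$, the entropy of $Z_s$ given the block output of Decoder $j$ is at most $|\mathcal J|-2\delta$ whenever $s\in\mathcal D_j$. Hence the block satisfies (6) and (7) strictly with $R_s=0$ and $r_s=|\mathcal J|-\delta$.

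Finally, fix $\lambda\in(0,1)$. Fill a fraction $\lambda$ of the $n$ positions with independent pilot blocks, and the others with independent copies of $\mu$. By the law of large numbers, the spectral entropy rates are the corresponding weighted averages of entropies. The weighted averages of the rates therefore satisfy (10) and (11), with message rates $(1-\lambda)R_{\mathcal S}$. Embed the symbol alphabets in a finite field and apply Theorem 4 to the matrices of the Appendix, using one-point ranges for zero rates. This achieves $(1-\lambda)R_{\mathcal S}$.

Time sharing among finitely many such codes over a common field gives a code of the same kind, with block-diagonal matrices. Letting $\lambda\to0$ and taking the closure completes the proof. ∎

### C. Proof of Theorem 4

Put $|\mathcal C_{\mathcal A}|\equiv\prod_{s\in\mathcal A}|\mathcal C_s|$ and $N_{\mathcal A}\equiv\prod_{s\in\mathcal A}|\mathcal C_s||\mathcal M_s|$. For $\mathcal T\subset\mathcal S$, let $[\boldsymbol z]^F_{\mathcal T}$ be the set of $\tilde{\boldsymbol z}_{\mathcal T}$ with $F_s(\tilde{\boldsymbol z}_s)=F_s(\boldsymbol z_s)$ for all $s\in\mathcal T$. Let $[\boldsymbol z]^{FG}_{\mathcal T}$ be the subset on which the values of the $G_s$ agree as well.

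Let $(Z,Y)$ have the law $\mu$ of $(Z^n_{\mathcal S},Y^n_{\mathcal J})$, independently of the functions. Define $\ell\equiv|\mathcal K|+|\mathcal J|$ random variables, all positive and finite almost surely:

$$
L_k\equiv N_{\mathcal S_k}\,\mu\bigl([Z]^{FG}_{\mathcal S_k}\bigm|Z_{\mathcal P_k}\bigr),\qquad
\hat L_j\equiv\frac{\mu\bigl([Z]^F_{\mathcal D_j}\bigm|Y_j\bigr)}{\mu(Z_{\mathcal D_j}|Y_j)}.
$$

Fix the functions and a vector $\boldsymbol z$ with $\mu(\boldsymbol z)>0$. The encoders can produce $\boldsymbol z$ for exactly one value of $(\boldsymbol c_{\mathcal S},\boldsymbol m_{\mathcal S})$, which has probability $1/N_{\mathcal S}$. So they produce it with probability $\mu(\boldsymbol z)/\prod_kL_k$. The outputs then have the law $\mu(\cdot|\boldsymbol z)$, and the decoders independently recover $\boldsymbol z_{\mathcal D_j}$ with probabilities $1/\hat L_j$. The averaged error probability $P_e$ thus satisfies

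$$
1-P_e\ge E[\Pi],\qquad\Pi\equiv\Bigl(\prod_kL_k\prod_j\hat L_j\Bigr)^{-1}.\tag{12}
$$

We now estimate first moments. Use common values of $\alpha$ and $\beta$ for all the functions, and put $\kappa\equiv\alpha^{2|\mathcal S|}$. Let $\mathcal E(\boldsymbol z)$ be the event that no $F_s$ or $G_s$ takes the same value at $\boldsymbol z_s$ and at a point exceptional for that function and $\boldsymbol z_s$. By (9), it fails with probability at most $2|\mathcal S|\beta$.

Let $\tilde{\boldsymbol z}_{\mathcal T}$ differ from $\boldsymbol z_{\mathcal T}$ exactly at the indices in $\mathcal A$. If some $\tilde{\boldsymbol z}_s$ is exceptional for $(F_s,\boldsymbol z_s)$, the event $\tilde{\boldsymbol z}_{\mathcal T}\in[\boldsymbol z]^F_{\mathcal T}$ is disjoint from $\mathcal E(\boldsymbol z)$. Otherwise, by independence, it has probability at most $\kappa/|\mathcal C_{\mathcal A}|$. Under any fixed distribution $\nu$, the vectors with a given $\mathcal A$ have total mass at most the marginal $\nu(\boldsymbol z_{\mathcal T\setminus\mathcal A})$, where $\nu(\boldsymbol z_\emptyset)=1$. Hence

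$$
E\Bigl[\chi(\mathcal E(\boldsymbol z))\,\nu\bigl([\boldsymbol z]^F_{\mathcal T}\bigr)\Bigr]
\le\kappa\sum_{\mathcal A\subset\mathcal T}\frac{\nu(\boldsymbol z_{\mathcal T\setminus\mathcal A})}{|\mathcal C_{\mathcal A}|}.\tag{13}
$$

The same argument applies to $[\boldsymbol z]^{FG}_{\mathcal T}$, with $N_{\mathcal A}$ in place of $|\mathcal C_{\mathcal A}|$.

Apply these bounds to $\hat L_j$ and $L_k$, replacing $\mathcal A$ by its complement in $\mathcal S_k$ in the latter case. In each sum, the empty set then contributes $1$. We obtain

$$
E\Bigl[\chi(\mathcal E(Z))\Bigl(\sum_kL_k+\sum_j\hat L_j\Bigr)\Bigm|Z,Y\Bigr]\le\kappa(\ell+\Delta),\tag{14}
$$

where

$$
\Delta\equiv\sum_k\sum_{\emptyset\ne\mathcal A\subset\mathcal S_k}N_{\mathcal A}\,\mu(Z_{\mathcal A}|Z_{\mathcal P_k})
+\sum_j\sum_{\emptyset\ne\mathcal A\subset\mathcal D_j}
\frac1{|\mathcal C_{\mathcal A}|\,\mu(Z_{\mathcal A}|Y_j,Z_{\mathcal D_j\setminus\mathcal A})}.
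$$

By (10) and (11), every term of $\Delta$ tends to zero in probability.

The $\ell+1$ numbers $\Pi,L_k,\hat L_j$ have product $1$. By the inequality of arithmetic and geometric means,

$$
\Pi\ge\ell+1-\sum_kL_k-\sum_j\hat L_j.
$$

Use this on the event $\mathcal E(Z)\cap\{\Delta\le\varepsilon\}$, and use $\Pi\ge0$ elsewhere. Then (12) and (14) give

$$
P_e\le(\ell+1)\bigl[2|\mathcal S|\beta+\Pr(\Delta>\varepsilon)\bigr]+\ell(\kappa-1)+\kappa\varepsilon.\tag{15}
$$

The right side tends to $\varepsilon$, and $\varepsilon>0$ is arbitrary. ∎

## VII. Proof of Theorem 2

For a distribution (1) and a collection $W$ of its variables, put

$$
\Gamma_i(W)\equiv H(Y_i|W)-H(Y_i|U_0,U_{i'},X_i),\qquad h_i\equiv\Gamma_i(U_0,X_i).
$$

Both regions will be compared with the following system in two extra variables $t_1,t_2\ge0$, imposed for both $i$. The third column follows from (2) and the Markov chain $U_i-(U_0,X_i)-(U_{i'},Y_i)$. The last column is used in Section VII-B.

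| Row | Inequality | Right side | $\mathcal B\subset\mathcal D_i$ |
|---|---|---|---|
| (a) | $R_i-t_i\le a_i$ | $\Gamma_i(U_0,U_1,U_2)$ | $\{00,10,20\}$ |
| (b) | $R_i\le b_i$ | $\Gamma_i(U_0,U_{i'})$ | $\{00,i'0\}$ |
| (c) | $R_i-t_i+t_{i'}\le c_i$ | $\Gamma_i(U_0,U_i)$ | $\{00,i0\}$ |
| (d) | $R_i+t_{i'}\le d_i$ | $\Gamma_i(U_0)$ | $\{00\}$ |
| (e) | $R_0+R_i+t_{i'}\le e_i$ | $\Gamma_i(\emptyset)$ | $\emptyset$ |
| (f) | $t_{i'}\le h_i$ | $\Gamma_i(U_0,U_i,X_i)$ | $\{00,i0,ii\}$ |

Rows (a)–(e) are the split-rate conditions of [7], except that $t_i\le R_i$ is not required.

### A. Solution of the System

**Lemma 1.** *A triple $(R_0,R_1,R_2)\ge0$ lies in $\mathcal R_{\rm JXG}(p)$ if and only if (a)–(e) have a solution $t_1,t_2\ge0$.*

*Proof.* Put $v_i\equiv\min\{d_i,e_i-R_0\}$. Rows (d) and (e) merge into the inequality $R_i+t_{i'}\le v_i$, which we call (v). Apart from (b), conditions (3) and (4) read

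$$
\begin{aligned}
R_i&\le v_i,&R_1+R_2&\le c_1+c_2,\\
R_1+R_2&\le v_i+a_{i'},&2R_i+R_{i'}&\le v_i+a_i+c_{i'}.
\end{aligned}\tag{16}
$$

Given a solution, these follow in turn from $(\mathrm v)_i$, $(\mathrm c)_1+(\mathrm c)_2$, $(\mathrm v)_i+(\mathrm a)_{i'}$, and $(\mathrm v)_i+(\mathrm a)_i+(\mathrm c)_{i'}$.

Conversely, assume (16) and put

$$
t_i\equiv\max\{0,\ R_i-a_i,\ R_1+R_2-c_i-a_{i'}\}.
$$

Then $t_i\ge0$ and (a) holds. Adding $R_i$ to the three entries that define $t_{i'}$ gives

$$
R_i,\qquad R_1+R_2-a_{i'},\qquad 2R_i+R_{i'}-c_{i'}-a_i.
$$

Each is at most $v_i$ by (16), which proves (v). Each is also at most $t_i+c_i$, which proves (c). Indeed, the second is so by the definition of $t_i$. The first and third are at most $R_i-a_i+c_i$, because $a_i\le c_i$ and $R_1+R_2\le c_1+c_2$. ∎

**Lemma 2.** *If (a)–(e) have a solution for $p$, then (a)–(f) have a solution with the same $(R_0,R_1,R_2)$ for some distribution of the form (1).*

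*Proof.* Suppose that $t_2>h_1$. Replace $U_2$ by a constant and $t_2$ by $0$. For $W$ not involving $U_2$, this lowers $\Gamma_1(W)$ by $h_1$ and leaves $\Gamma_2(W)$ unchanged.

For $i=1$, row (f) becomes $0\le0$. In terms of the old constants, the other rows become

$$
R_1-t_1\le c_1-h_1,\qquad R_1\le d_1-h_1,\qquad R_0+R_1\le e_1-h_1.
$$

These follow from the old rows (c), (d), and (e), since $t_2>h_1$. For $i=2$, rows (a) and (c) become the old rows (b) and (d), and the other four rows do not change.

The replacement thus repairs (f) for $i=1$, preserves (a)–(e), and does not affect (f) for $i=2$. If the latter fails, make the symmetric replacement. ∎

### B. Comparison of the Regions

For any $\mu$ of the form (5) and any real vector $r_{\mathcal S}$, change variables by

$$
\rho_{00}\equiv H(Z_{00})-r_{00},\qquad
\rho_{i0}\equiv H(Z_{i0}|Z_{00})-r_{i0},\qquad
\rho_{ii}\equiv H(Z_{ii}|Z_{00},Z_{i0})-r_{ii}.
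$$

By (5) and the chain rule, $H(Z_{\mathcal B})=\rho(\mathcal B)+r(\mathcal B)$ for $\mathcal B=\mathcal D_i$ and for each $\mathcal B$ in the table. For such $\mathcal B$ and $\mathcal A=\mathcal D_i\setminus\mathcal B$, subtraction gives $H(Z_{\mathcal A}|Z_{\mathcal B})=\rho(\mathcal A)+r(\mathcal A)$. So (7) for this $\mathcal A$ is equivalent to

$$
\rho(\mathcal D_i\setminus\mathcal B)\le H(Y_i|Z_{\mathcal B})-H(Y_i|Z_{\mathcal D_i}).\tag{17}
$$

The left sides of (17) are exactly the left sides in the table when

$$
\rho_{00}=R_0,\qquad\rho_{i0}=t_i,\qquad\rho_{ii}=R_i-t_i.\tag{18}
$$

First, let $R_{\mathcal S}\in\mathcal R_{\rm CRNG}(\mu)$, with $r_{\mathcal S}$ satisfying (6) and (7). Put $R_0\equiv R_{00}$, $R_i\equiv R_{i0}+R_{ii}$, and $t_i\equiv\rho_{i0}$. By (6), we have $\rho_{00}\ge R_0$, $t_i\ge0$, and $\rho_{ii}\ge R_i-t_i$. Setting $U_0\equiv Z_{00}$ and $U_i\equiv Z_{i0}$ gives a distribution $p$ of the form (1). The Markov chain $(Z_{i0},Z_{ii})-(Z_{00},X_i)-(Z_{i'0},Y_i)$ yields

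$$
H(Y_i|Z_{\mathcal D_i})\ge H(Y_i|Z_{\mathcal D_i},X_i)=H(Y_i|U_0,U_{i'},X_i).\tag{19}
$$

Hence (17) implies (a)–(e), and $(R_0,R_1,R_2)\in\mathcal R_{\rm JXG}(p)$ by Lemma 1. This proves one inclusion and the last assertion of the theorem.

Next, let $(R_0,R_1,R_2)\in\mathcal R_{\rm JXG}(p)$. By Lemmas 1 and 2, we may assume (a)–(f). We may also assume $H(U_0)\ge R_0$, because appending an independent uniform variable to $U_0$ changes nothing in the table. Put

$$
Z_{00}\equiv U_0,\qquad Z_{i0}\equiv(U_0,U_i),\qquad Z_{ii}\equiv(U_0,U_i,X_i).
$$

The resulting $\mu$ has the form (5). Define $r_{\mathcal S}$ by (18).

The six rows are now exactly (17), so (7) holds for the complements of the six listed sets. Rows (a) and (f) correspond to $\mathcal A=\{ii\}$ and $\mathcal A=\{i'0\}$, so $r_{ii}\ge0$ and $r_{i'0}\ge0$. Also $r_{00}=H(U_0)-R_0\ge0$.

For an arbitrary $\mathcal B\subset\mathcal D_i$, form $\bar{\mathcal B}$ by adding $00$ if $\mathcal B\ne\emptyset$ and adding $i0$ if $ii\in\mathcal B$. Then $Z_{\mathcal B}$ determines $Z_{\bar{\mathcal B}}$, and $\bar{\mathcal B}$ is either $\mathcal D_i$ or a listed set. Therefore

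$$
H(Z_{\mathcal D_i}|Y_i,Z_{\mathcal B})=H(Z_{\mathcal D_i}|Y_i,Z_{\bar{\mathcal B}})
\le r(\mathcal D_i\setminus\bar{\mathcal B})\le r(\mathcal D_i\setminus\mathcal B),
$$

which proves all of (7).

Finally, (6) holds for the rates $(R_0,0,R_1,0,R_2)$, since

$$
R_0+r_{00}=H(Z_{00}),\qquad r_{i0}=H(Z_{i0}|Z_{00})-t_i\le H(Z_{i0}|Z_{00}),
$$

$$
R_i+r_{ii}\le R_i+r_{i0}+r_{ii}=H(Z_{i0},Z_{ii}|Z_{00})=H(Z_{ii}|Z_{00}).
$$

Thus $(R_0,R_1,R_2)\in\mathcal R^0_{\rm CRNG}(\mu)$. ∎

## VIII. Concluding Remarks

Theorem 2 of [10] concerns an intermediate region $\widetilde{\mathcal R}^0_{\rm CRNG}$. It is defined by (3) and (4), with $a_i,\dots,e_i$ replaced by the right sides of (17) for rows (a)–(e). By (19), these are at most $a_i,\dots,e_i$, with equality when $Z_{ii}$ determines $X_i$. Its union over all distributions is therefore the union in Theorem 2 above. This gives $\widetilde{\mathcal R}^0_{\rm CRNG}=\mathcal R^0_{\rm CRNG}$ and the corresponding identity at $R_0=0$.

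The third closing question of [10] asks, among other things, whether rate splitting applied to $\mathcal R_{\rm CRNG}$ enlarges $\mathcal R^0_{\rm CRNG}$. The last assertion of Theorem 2 shows that it does not. The extension in [10] to nine auxiliary variables is achievable by Theorem 1, and it contains the region for (8) because the four additional variables may be constant. We do not address whether this inclusion is strict.

## Appendix: Hash Property of Sparse Matrices

**Lemma 3.** *Fix a finite field $\mathrm{GF}(q)$ and $\gamma>0$, and put $l\equiv\lceil\gamma n\rceil$. There are random $l\times n$ matrices with $O(\log n)$ nonzero entries per column that have the hash property as maps to $\mathrm{GF}(q)^l$.*

*Proof.* Choose $\xi>0$ so small that at most $e^{\gamma n/8}$ vectors of $\mathrm{GF}(q)^n$ have weight below $\xi n$. Put $\tau\equiv\lceil\max\{8,3\gamma/\xi\}\ln n\rceil$. Let the columns be independent, each a sum of $\tau$ independent vectors. Each of these vectors has a uniform field element, possibly zero, at a uniform position, and zeros elsewhere.

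The image of a vector of weight $w\ge1$ is a sum of $w\tau$ independent vectors of this kind. Given the chosen positions, it is uniform on the coordinates that are hit. If $V$ coordinates are missed, then $q^V$ is the sum of $(q-1)^{|\mathcal T|}$ over all sets $\mathcal T$ of missed coordinates. So two points at distance $w$ collide with probability

$$
P_w=q^{-l}E[q^V]
=q^{-l}\sum_{t=0}^l\binom lt(q-1)^t\Bigl(1-\frac tl\Bigr)^{w\tau}
\le\Bigl[\frac{1+(q-1)e^{-w\tau/l}}q\Bigr]^l.
$$

For large $n$ and $w\ge\xi n$, we have $w\tau/l\ge2\ln n$. Then $P_w\le\alpha q^{-l}$ with $\alpha\equiv(1+qn^{-2})^l\to1$. Thus only points at distance below $\xi n$ can be exceptional.

Since $1-e^{-x}\ge\frac12\min\{x,1\}$ for $x\ge0$, the bracket is at most $1-\frac14\min\{w\tau/l,1\}$. Hence

$$
P_w\le e^{-\min\{w\tau,l\}/4}\le n^{-2w}+e^{-\gamma n/4}.
$$

There are at most $(qn)^w$ vectors of weight $w$. The sum in (9) is therefore at most $\sum_{w\ge1}(q/n)^w+e^{-\gamma n/8}$, which tends to zero. ∎
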